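\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amsopn,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newproof{proof}{Proof}
\newcommand{\bbb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{frontmatter}
\title{A complete solvability criterion for the complex matrix equation $X^\top AX=B$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work gives a necessary and sufficient condition for the equation $X^\top AX=B$ to have a complex solution, where $A$ and $B$ are arbitrary square complex matrices, possibly of different orders. This is the $\top$-Riccati equation without linear terms. The condition is stated in terms of the Kronecker invariants of the palindromic pencils $A^\top-\lambda A$ and $B^\top-\lambda B$, which may be singular and may have any Jordan structure. For rational data it can be tested in polynomial time. The result also determines all principal subpencils of a complex $\top$-palindromic pencil up to congruence, and it settles the cases of symmetric and skew-symmetric $B$ that earlier criteria excluded.
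\end{abstract}
\end{frontmatter}

\section{Introduction}
Matrix equations that contain both the unknown and its transpose are closely tied to palindromic eigenvalue problems. Lin and Chiang~\cite{LC} solved the $\star$-Sylvester equation through a deflating subspace of a palindromic pencil. One of their motivations was the much harder $\star$-Riccati equation
\begin{align}\label{ric}
XAX^\star+XC_1+C_2X^\star+D=0 .
\end{align}
For $\star=\top$, Benner, Iannazzo, Meini and Palitta~\cite{BIMP} extended the deflating subspace method to~\eqref{ric}. Their method produces a solution when the pencil is regular and has a graph deflating subspace with reciprocal free spectrum.

The $\star$-Sylvester equation is the purely linear case of~\eqref{ric}. Our subject is the purely quadratic case with $\star=\top$, which we write as
\begin{align}\label{main}
X^\top AX=B,\qquad A\in\C^{n\times n},\quad B\in\C^{m\times m},\quad X\in\C^{n\times m}.
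\end{align}
Equation~\eqref{ric} takes this form whenever the square can be completed, that is, whenever $C_1=AY^\top$ and $C_2=YA$ for some $Y$. Equation~\eqref{main} is also the basic representation problem for bilinear forms, since it asks which forms can be obtained from a given one by a linear substitution.

If $X$ is required to be invertible, the answer is given by the canonical form for congruence~\cite{HS,DT}. Without this requirement much less is known. For symmetric $B$, Borobia, Canogar and De Ter\'an~\cite{BCD1,BCD2} found a criterion that is valid when the canonical form of $A$ contains no block $H_4(1)$. They also treated skew-symmetric $B$, again with certain canonical blocks of $A$ excluded~\cite{BCD3}. We know of no criterion for general $B$.

In this paper we characterize the solvability of~\eqref{main} over $\C$ with no assumption on $A$ or $B$ (Theorem~\ref{mainthm}). The criterion has two parts. The first is an interlacing condition on the Jordan structures of $A^\top-\lambda A$ and $B^\top-\lambda B$. The second requires the two lists of minimal indices to be compatible and large enough to account for the difference of the Jordan structures.

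The problem is a palindromic analogue of the matrix pencil completion problem~\cite{LMZZ}, and we borrow several ideas from the unstructured theory. These are the interlacing theorem of de S\'a and Thompson~\cite{Sa,Th}, the degree inequalities of Rosenbrock~\cite{Ro}, and the generalized majorization of Dodig and Sto\v{s}i\'c~\cite{DS1,DS2}. The new work lies in constructing completions that preserve the transposition symmetry, in finding the exact parity corrections at the eigenvalues $\pm1$, and in reducing the general problem to a single list of integers that can be found greedily.

The paper is organized as follows. Section 2 collects the invariants of a palindromic pencil. Section 3 constructs solutions when $n=m+1$. The criterion is stated and proved in Section 4. Section 5 turns it into a polynomial time test and gives a closed formula for symmetric and skew-symmetric $B$. Section 6 concludes.

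\section{Preliminaries}
We write $B\preceq A$ if~\eqref{main} has a solution of full column rank. Equivalently, $B$ is a principal submatrix of a matrix congruent to $A$. This relation is transitive and is preserved by direct sums.

It is enough to study this relation. Indeed, $B$ is congruent to $B_0\oplus 0$ with $\ker B_0\cap\ker B_0^\top=\{0\}$, and every solution of $X^\top AX=B_0$ has full column rank. Hence
\begin{align}\label{core}
\text{\eqref{main} is solvable}\quad\Longleftrightarrow\quad B_0\preceq A .
\end{align}

A \emph{list} is a finite nondecreasing sequence of integers, possibly empty, and $|\varepsilon|$ is the sum of the entries of the list $\varepsilon$. We put $u_+=\max(u,0)$.

Let $M$ be a square matrix. Throughout, its eigenvalues, Jordan blocks and (right) minimal indices are those of the pencil $M^\top-\lambda M$, and $M$ is called \emph{regular} if this pencil is regular. We often use the homogeneous form
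\[
P_M=x(M+M^\top)+y(M-M^\top),\qquad \lambda=\frac{y+x}{y-x}.
\]
For a matrix function $F$ put $F^*(x,y)=F(x,-y)^\top$. No complex conjugation is involved. The pencils $P_M$ are exactly the pencils with $P^*=P$, and the substitution $y\mapsto-y$ corresponds to $\lambda\mapsto1/\lambda$.

A \emph{position} is a pair $\gamma=(\lambda,c)$ with $\lambda\in\C\cup\{\infty\}$ and $c\in\{1,2,\dots\}$. Let $w_\gamma(M)$ be the number of Jordan blocks at $\lambda$ of size at least $c$. Let $\rho(M)$ be the normal rank of $P_M$, and define the \emph{local ranks}
\[
\rho_\gamma(M)=\rho(M)-w_\gamma(M).
\]
Thus $\rho_{(\lambda,c)}$ counts the exponents smaller than $c$ in the local Smith form at $\lambda$, where a zero diagonal entry has exponent $\infty$. If $\varepsilon$ is the list of minimal indices and $|w|=\sum_\gamma w_\gamma$, then
\begin{align}\label{sum}
\rho(M)=|w(M)|+2|\varepsilon|,
\end{align}
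and the order of $M$ is $\rho(M)$ plus the length of $\varepsilon$.

We partition the positions into the following \emph{classes}, where $c\ge1$:
\begin{gather*}
\{(\lambda,c),(1/\lambda,c)\}\ \ (\lambda\ne\pm1),\qquad \{(-1,2c-1),(-1,2c)\},\\
\{(1,2c),(1,2c+1)\},\qquad \{(1,1)\}.
\end{gather*}
A finitely supported nonnegative integer function $w$ on the positions is \emph{admissible} if it is nonincreasing in $c$, is invariant under $\lambda\mapsto1/\lambda$, and has an even sum on each two-element class. Let $J_k(0)$ be the nilpotent Jordan matrix of order $k$, and put $Z_\varepsilon=\bigoplus_iJ_{2\varepsilon_i+1}(0)$. The canonical form for congruence~\cite{HS,DT} can then be stated as follows.

\begin{theorem}\label{cfc}
The function $w(M)$ is admissible. Each admissible $w$ and each nonnegative list $\varepsilon$ are the invariants of exactly one congruence class. This class contains $Z_\varepsilon\oplus R$, where $R$ is regular and $w(R)=w$.
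\end{theorem}

Since $\rho_{(1,1)}(M)=\rank(M-M^\top)$ is even, we also have
\begin{align}\label{par}
\sum_{\gamma\in\mathcal C}\rho_\gamma(M)\ \text{ is even for every class }\mathcal C .
\end{align}

For a matrix $H$ over the power series ring $\C[[t]]$, let $\rho_c(H)$ be the number of its Smith exponents smaller than $c$. The interlacing theorem~\cite{Sa,Th} takes the following form.

\begin{theorem}\label{inter}
Let $G$ and $H$ be square matrices over $\C[[t]]$ of orders $m$ and $m+r$. Then $G$ is a submatrix of a matrix equivalent to $H$ if and only if $0\le\rho_c(H)-\rho_c(G)\le2r$ for all $c\geq1$.
\end{theorem}

Minimal indices are conveniently handled with vector bundles on the projective line. Put $\K(\varepsilon)=\bigoplus_i\OO(-\varepsilon_i)$, a bundle of degree $-|\varepsilon|$. A map $\K(\kappa)\to\K(\varepsilon)$ is a matrix whose $(l,i)$ entry is a form in $x,y$ of degree $\kappa_i-\varepsilon_l$, and is zero if this degree is negative. We use four standard facts~\cite{Gr,Sh}.
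\begin{itemize}
\item[(V1)] Every bundle is isomorphic to a unique $\K(e)$. The kernel of a pencil with right minimal indices $\varepsilon$ is $\K(\varepsilon)$.
\item[(V2)] A subsheaf of $\K(e)$ of rank $j$ is a bundle of degree at most $-(e_1+\dots+e_j)$.
\item[(V3)] In an algebraic family of bundles $\K(e)$, a lower bound on $e_1+\dots+e_j$ is a Zariski open condition.
\item[(V4)] $H^1(\OO(d))=0$ for $d\ge-1$.
\end{itemize}
Finally, $L_\varepsilon$ denotes the direct sum of the Kronecker blocks of sizes $\varepsilon_i\times(\varepsilon_i+1)$. It has full row rank at every point.

\section{Equations with $n=m+1$}
We first solve the problem near an eigenvalue $\pm1$, where the symmetry matters. A matrix $H$ over $\C[[t]]$ is called \emph{para-symmetric} if $H^*=H$, where $H^*(t)=H(-t)^\top$. Congruence here means $H\mapsto Y^*HY$ with $Y$ invertible over $\C[[t]]$.

A para-symmetric matrix is congruent to a direct sum of blocks
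\begin{align}\label{blocks}
[\,t^{2i}\,],\qquad t^{2i+1}\bbb0&1\\-1&0\eb,\qquad[\,0\,];
\end{align}
compare~\cite{Ja}. To see this, let $t^\sigma$ be the highest power dividing $H\neq0$. The coefficient of $t^\sigma$ is symmetric or skew-symmetric according to the parity of $\sigma$. Block elimination splits off a summand $t^\sigma H_1$ with $H_1(0)$ nonsingular. Then $H_1=Y^*H_1(0)Y$ for the binomial series $Y=(H_1(0)^{-1}H_1)^{1/2}$, and we continue with the remaining summand.

\begin{lemma}\label{local}
Let $G$ and $H$ be para-symmetric of orders $m$ and $m+1$, with $0\le\rho_c(H)-\rho_c(G)\le2$ for all $c$. Then $G$ is the leading principal submatrix of a matrix congruent to $H$.
\end{lemma}
\begin{proof}
We need a matrix $Y$ with $Y^*HY=G$ and $Y(0)$ of full column rank. We use induction on $m$, the case $m=0$ being trivial. If $G$ and $H$ share an exponent, finite or not, they share a block~\eqref{blocks}, and we cancel it.

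Otherwise, let $\sigma\le\tau$ be the two smallest of the $2m+1$ exponents of $G$ and $H$. The exponent $\sigma$ belongs to $H$ by the hypothesis. Moreover $\tau$ is finite, since otherwise $\infty$ would be shared. When $\sigma$ and $\tau$ are even, let $\xi$ be a constant multiple of $t^{(\tau-\sigma)/2}$ with $\xi^*\xi=t^{\tau-\sigma}$.

\emph{Case 1: $\tau$ belongs to $G$.} Then $\rho_{\tau+1}(H)=1$, so $\sigma$ and $\tau$ each occur once. They are therefore even, and $\sigma<\tau$. Write $H=[t^\sigma]\oplus H'$ and $G=[t^\tau]\oplus G'$, where $t^{\tau+1}$ divides $H'$ and $G'$. By induction we may assume that $G'$ is the leading submatrix of $H'$.

Let $\widetilde H=[t^\tau]\oplus H'$, with basis $e_0,\dots,e_m$. Its leading submatrix is $G$. For $z=e_0+e_m$ we have $z^*\widetilde Hz=t^\tau(1+O(t))$. Hence the reflection
\[
\Theta=I-2zz^*\widetilde H/(z^*\widetilde Hz)
\]
has entries in $\C[[t]]$ and preserves $\widetilde H$. Modulo $t$, it sends $e_0$ to $-e_0-2e_m$ and fixes the other $e_i$. Let $Y$ consist of the first $m$ columns of $([\xi]\oplus I)\Theta$. Then $Y^*HY=G$, and the columns of $Y(0)$ are $-2e_m,e_1,\dots,e_{m-1}$.

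\emph{Case 2: $\tau$ belongs to $H$.} Then $H=H_0\oplus H'$, where $H_0$ has order two and exponents $\sigma,\tau$, and $t^{\tau+1}$ divides $H'$ and $G$. We have $0\le\rho_c(G)-\rho_c(H')\le2$ for all $c$. By induction we may assume that
\[
G=\bbb H'&g\\g^*&h\eb .
\]
There are $H_0$-isotropic vectors $u,u'$ such that $u'(0)\ne0$ and $\pi=u^*H_0u'$ is a nonzero constant times $t^\tau$. If $\sigma=\tau$ is odd, take the coordinate vectors. Otherwise both exponents are even, and we take $(\pm\sqrt{-1}\,\xi,\,1)^\top$. Define
\[
Y=\bbb u\,(g/\pi)^*&\ u'+u\,(h/(2\pi))^*\\ I&0\eb .
\]
Direct multiplication gives $Y^*HY=G$. Since $t$ divides $g/\pi$ and $h/\pi$, the matrix $Y(0)$ has full column rank.
\end{proof}

When the smaller matrix is regular, these local solutions can be glued together.

\begin{lemma}\label{glue}
Let $R$ be regular of order $N$ and let $M$ have order $N+1$. If $0\le\rho_\gamma(M)-\rho_\gamma(R)\le2$ for all $\gamma$, then $R\preceq M$.
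\end{lemma}
\begin{proof}
Put $P=P_R$ and $\psi=\det P_M/\det P$. The function $\psi$ is homogeneous of degree one, possibly zero, and $\psi^*=\psi$. At each point we write homogeneous functions of degree one as $x$ times a series in a local parameter. At $\lambda=1$ we use $y$ instead of $x$.

For each eigenvalue $\lambda$ of $R$ there is a matrix of power series
\[
H_\lambda=\bbb P&c_\lambda\\ d_\lambda&h_\lambda\eb
\]
that is locally equivalent to $P_M$, and these can be chosen with $H_{1/\lambda}=H_\lambda^*$. For a pair $\lambda\ne1/\lambda$, apply Theorem~\ref{inter} at one of the two points. At $\lambda=-1$, apply Lemma~\ref{local} to $P/x$ and $P_M/x$ with $t=y/x$. At $\lambda=1$, apply it to $tP/y$ and $tP_M/y$ with $t=x/y$.

The Schur complement $h_\lambda-d_\lambda P^{-1}c_\lambda$ is a unit times $\psi$, and we may assume that it equals $\psi$. For $\lambda\ne\pm1$ this is achieved by scaling the last column of $H_\lambda$ and the last row of $H_{1/\lambda}$. For $\lambda=\pm1$ the unit is an even series, so it has an even square root, and we scale the last row and column alike.

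By (V4), the global sections of $\OO(1)^N$ map onto those of the torsion sheaf $\operatorname{coker}(P:\OO^N\to\OO(1)^N)$. Hence there is a column $c$ of linear forms with $c=c_\lambda+Pz_\lambda$ at every eigenvalue $\lambda$, where $z_\lambda$ is a column of power series. Put
\[
h=\psi+c^*P^{-1}c,\qquad H=\bbb P&c\\c^*&h\eb .
\]
Comparing Schur complements, we find that at every eigenvalue of $R$
\[
H=\bbb I&0\\ z_{1/\lambda}^*&1\eb H_\lambda\bbb I&z_\lambda\\0&1\eb .
\]
Thus $h$ has no pole at these points. It has none elsewhere, so it is a linear form. Since $H^*=H$, we have $H=P_{\widehat M}$ for a matrix $\widehat M$ with leading submatrix $R$.

At the eigenvalues of $R$, the pencil $H$ is locally equivalent to $P_M$. At any other point both pencils have rank at least $N$, and their determinants agree, so they are again locally equivalent. They have at most one minimal index, which is then determined by~\eqref{sum}. By Theorem~\ref{cfc}, $\widehat M$ is congruent to $M$.
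\end{proof}

We now turn to the minimal indices. A list $\kappa$ of length $k$ is a \emph{reduction} of a list $\varepsilon$ of length $k+1$ if, for some $h\in\{1,\dots,k+1\}$,
\[
\kappa_i=\varepsilon_i\quad(i<h),\qquad\kappa_i\ge\varepsilon_{i+1}\quad(i\ge h).
\]
The next lemma belongs to the unstructured completion theory (compare~\cite{BZ,DS1}). We include a short proof.

\begin{lemma}\label{unstr}
Let $\kappa$ be a reduction of a nonnegative list $\varepsilon$. Let $\Lambda$ be a regular pencil of order $e\ge0$ with one Jordan block per eigenvalue. Up to strict equivalence, $L_\kappa\oplus\Lambda$ is obtained from $L_\varepsilon$ by deleting a column if $e=|\varepsilon|-|\kappa|$, and by adding a row if $e=|\varepsilon|-|\kappa|+1$.
\end{lemma}
\begin{proof}
Define $\K(\kappa)\to\K(\varepsilon)$ by the entries $x^{\kappa_i-\varepsilon_i}$ at $(i,i)$ for all $i$, and $y^{\kappa_i-\varepsilon_{i+1}}$ at $(i+1,i)$ for $i\ge h$. This matrix has full column rank at every point, so its cokernel is $\OO(|\kappa|-|\varepsilon|)$.

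Multiply the quotient map by $\det\Lambda$. We obtain $g:\K(\varepsilon)\to\OO(d)$, with $d=0$ in the first case and $d=1$ in the second. Its kernel is $\K(\kappa)$, and its cokernel is isomorphic to that of $\Lambda$.

View $\K(\varepsilon)$ as the kernel of $L_\varepsilon$. By (V4), $g$ is the restriction of a row $\tilde g$ of forms of degree $d$. Since $L_\varepsilon$ is surjective, appending $\tilde g$ to it gives a matrix with the same kernel and cokernel as $g$. If $d=1$, this is a pencil with Kronecker form $L_\kappa\oplus\Lambda$. If $d=0$, the same holds for the restriction of $L_\varepsilon$ to the constant hyperplane $\ker\tilde g$.
\end{proof}

An isotropic deflating subspace allows us to combine the last two lemmas.

\begin{theorem}\label{step}
Let $M'$ and $M$ have orders $N$ and $N+1$, with $0\le\rho_\gamma(M)-\rho_\gamma(M')\le2$ for all $\gamma$. Suppose that their lists of minimal indices are equal, or that one is a reduction of the other. Then $M'\preceq M$.
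\end{theorem}
\begin{proof}
If the lists are equal, apply Lemma~\ref{glue} to the regular summands.

For the other cases we need an observation. Consider a bilinear form on a space $V$, with pencil $P$. Call subspaces $U\subset V$ and $Y\subset V^\vee$ an \emph{isotropic pair} if both coefficients of $P$ map $U$ into $Y$, and $U$ lies in the annihilator $Y^\circ$. In a basis adapted to $U\subset Y^\circ\subset V$,
\begin{align}\label{anti}
P=\bbb0&0&L^*\\0&P_{R'}&\times\\ L&\times&\times\eb,
\end{align}
where $L$ is the induced pencil $U\to Y$ and $R'$ is the induced form on $Y^\circ/U$.

If $L$ is strictly equivalent to $L_\varepsilon$ and $R'$ is regular, then the form is congruent to $Z_\varepsilon\oplus R'$. Indeed, $\ker P=\ker L$. Also $L$ has a right inverse near each point, so the blocks $\times$ can be eliminated locally. Conversely, $Z_\varepsilon\oplus R'$ has such a pair, given by the odd and the even coordinates of each block of $Z_\varepsilon$.

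Write the two given matrices, in the appropriate order, as $Z_\kappa\oplus R$ and $Z_\varepsilon\oplus R'$. Here $\kappa$ is a reduction of $\varepsilon$, and $R,R'$ are regular. The hypothesis and~\eqref{sum} give
\[
0\le w_\gamma(R)-w_\gamma(R')\le2,\qquad |w(R)|-|w(R')|=2e,
\]
where $e=|\varepsilon|-|\kappa|$ if $\varepsilon$ belongs to $M$, and $e=|\varepsilon|-|\kappa|+1$ if $\varepsilon$ belongs to $M'$.

By Lemma~\ref{glue}, $R$ is the restriction of $Z_{(e)}\oplus R'$ to a hyperplane $W$. Let $(U_1,Y_1)$ be the isotropic pair of $Z_{(e)}\oplus R'$. Since $R$ is regular, $U_1\not\subset W$. Therefore $U_1\cap W$ is an isotropic deflating subspace of $R$ of dimension $e$. By regularity, restriction to $W$ is injective on $Y_1$, and the induced pencil $\Lambda$ is regular.

The pencil $\Lambda$ arises from $L_{(e)}$ by restriction to a hyperplane, so it has one Jordan block per eigenvalue. The form induced on $(Y_1^\circ\cap W)/(U_1\cap W)\cong Y_1^\circ/U_1$ is $R'$. Consequently $Z_\kappa\oplus R$ has an isotropic pair $(U,Y)$ with pencil $L_\kappa\oplus\Lambda$ and induced form $R'$.

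Suppose that $M'=Z_\kappa\oplus R$. By Lemma~\ref{unstr}, a column $c$ of linear forms with values in $Y$ completes $L_\kappa\oplus\Lambda$ to a pencil strictly equivalent to $L_\varepsilon$. Border $P_{M'}$ by $c$, $c^*$ and a zero corner. Add the new basis vector to $U$, and extend the elements of $Y$ by zero on it. By the observation, the bordered form is congruent to $Z_\varepsilon\oplus R'=M$.

Suppose instead that $M=Z_\kappa\oplus R$. By Lemma~\ref{unstr}, there is a nonzero $\varphi\in Y$ such that the pencil $U\to Y/\C\varphi$ is strictly equivalent to $L_\varepsilon$. By the observation, the restriction of $M$ to $\ker\varphi$ is congruent to $Z_\varepsilon\oplus R'=M'$.
\end{proof}

\section{Equations of arbitrary size}
Before stating the criterion, we describe the effect of several reductions. Let $\kappa$ and $\varepsilon$ be lists of lengths $k$ and $k+p$, and put $\varepsilon_{k+p+1}=\infty$. For $0\le j\le p$, let $v_j=v_j(\kappa,\varepsilon)$ be the largest $i\in\{1,\dots,k\}$ with $\kappa_i<\varepsilon_{i+j+1}$, and let $v_j=0$ if there is none. Then $v_0\le\dots\le v_p=k$. Put
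\[
F_j(\kappa,\varepsilon)=\sum_{i=1}^{v_j+j}\varepsilon_i-\sum_{i=1}^{v_j}\kappa_i .
\]

\begin{Definition}\label{maj}
For integers $T_0=0,T_1,\dots,T_p$, we write $\kappa\lhd_T\varepsilon$ if $\kappa_i\ge\varepsilon_i$ for $1\le i\le k$ and $F_j(\kappa,\varepsilon)\ge T_j$ for $0\le j\le p$.
\end{Definition}

This is a weak form of the generalized majorization of Dodig and Sto\v{s}i\'c, written for increasing lists. The next two lemmas are versions of known facts about that relation~\cite{DS1,DS2}. We prove them in the form needed here.

\begin{lemma}\label{exact}
If $0\to\K(\kappa)\to\K(\varepsilon)\to\K(e)\to0$ is exact, then $\kappa_i\ge\varepsilon_i$ for all $i\le k$, and $F_j(\kappa,\varepsilon)\ge e_1+\dots+e_j$ for $0\le j\le p$.
\end{lemma}
\begin{proof}
If $\kappa_i<\varepsilon_i$, the first $i$ summands of $\K(\kappa)$ map into the first $i-1$ summands of $\K(\varepsilon)$. This contradicts injectivity.

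Fix $j$ and put $v=v_j$. Every map $\K(\kappa)\to\K(\varepsilon)$ is block upper triangular with a leading block of size $(v+j)\times v$. For a generic map the trailing block has full normal column rank, because $\kappa_i\ge\varepsilon_{i+j}$ for $i>v$. By (V3), a generic map also has a cokernel $\K(\tilde e)$ with $\tilde e_1+\dots+\tilde e_j\ge e_1+\dots+e_j$.

For a map with both properties, the cokernel of the leading block is a subsheaf of $\K(\tilde e)$. It has rank $j$ and degree $-F_j(\kappa,\varepsilon)$, so (V2) completes the proof.
\end{proof}

\begin{lemma}\label{chain}
Suppose that $\kappa\lhd_T\varepsilon$ and that $T_j$ is convex in $j$. Then there are lists $\varepsilon=\varepsilon^0,\varepsilon^1,\dots,\varepsilon^p=\kappa$, each a reduction of the preceding one, with $|\varepsilon|-|\varepsilon^j|=T_j$ for $j<p$ and $|\varepsilon|-|\kappa|\ge T_p$.
\end{lemma}
\begin{proof}
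As $\kappa$ is fixed, we write $v_j(\varepsilon)$ and $F_j(\varepsilon)$. The inequality $F_0(\varepsilon)\ge0$ forces $\kappa_i=\varepsilon_i$ for $i\le v_0(\varepsilon)$. This settles $p=0$, and also $p=1$ with $h=v_0(\varepsilon)+1$.

Let $p\ge2$ and put
\[
\eta=(\kappa_1,\dots,\kappa_{v_1},\varepsilon_{v_1+2},\dots,\varepsilon_{k+p}),\qquad v_1=v_1(\varepsilon).
\]
This is a reduction of $\varepsilon$ with the same $h$. From the definitions, $v_j(\eta)=v_{j+1}(\varepsilon)$ and $F_j(\eta)=F_{j+1}(\varepsilon)-F_1(\varepsilon)$. The number $D=|\varepsilon|-|\eta|$ equals $F_1(\varepsilon)$. Thus
\begin{align}\label{inv}
\kappa_i\ge\eta_i,\qquad F_0(\eta)=0,\qquad D+F_j(\eta)\ge T_{j+1}\quad(0\le j<p).
\end{align}
If $D=T_1$, we finish by induction on $p$, applied to $\eta$ and the sequence $T_{j+1}-T_1$. It therefore suffices to show that, while $D>T_1$, an entry of $\eta$ beyond position $v_0(\eta)$ can be raised by one without losing~\eqref{inv}. Such a change does not decrease $v_0(\eta)$, and it keeps $\eta$ a reduction of $\varepsilon$ with the same $h$.

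Put $v=v_0(\eta)$ and $u=\eta_{v+1}$. Then $\kappa_i=\eta_i$ for $i\le v$, and $\kappa_i\ge\eta_{i+1}\ge u$ for $i>v$. Let $l$ be the last index with $\eta_l=u$, and obtain $\eta^+$ by raising $\eta_l$ by one. If $l\le k$, then $\kappa_l\ge\eta_{l+1}>u$, so $\kappa_i\ge\eta_i^+$ for all $i$. Let $j_0\ge1$ be the least $j$ with $v_j(\eta)+j\ge l$.

For $j\ge j_0$ the number $v_j$ is unchanged, and $F_j(\eta^+)=F_j(\eta)+1$. This compensates for the decrease of $D$.

For $j<j_0$ we have $\eta_{v_j(\eta)+j+1}\le u$, which forces $v_j(\eta)=v$. The change affects only the comparison at $i=l-j-1$. Hence either $v_j(\eta^+)=v$, or $v_j(\eta^+)=l-j-1$ and $\kappa_{v+1}=\dots=\kappa_{l-j-1}=u$. In both cases $F_j(\eta^+)=ju$.

Since $v_{j_0-1}(\eta)=v$, we have $v+j_0\le l$ and $\kappa_i\ge\eta_{i+j_0}$ for $i>v$. Hence $F_{j_0}(\eta)\le j_0u$. The concave sequence $D+ju-T_{j+1}$ is therefore positive at $j=0$ and nonnegative at $j=j_0$. It is at least $1$ for $j<j_0$, which proves~\eqref{inv} for $\eta^+$.
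\end{proof}

We return to~\eqref{main}. Let $\alpha$ and $\beta$ be the lists of minimal indices of $A$ and $B$, with lengths $a$ and $b$. Put
\[
r=n-m,\qquad\delta_\gamma=\rho_\gamma(A)-\rho_\gamma(B),
\]
and define, summing over all classes $\mathcal C$,
\begin{subequations}\label{TS}
\begin{align}
T_j&=\sum_{\mathcal C}\Big\lceil\frac12\sum_{\gamma\in\mathcal C}(2j-2r+\delta_\gamma)_+\Big\rceil,\\
S_j&=\sum_{\mathcal C}\Big\lceil\frac12\sum_{\gamma\in\mathcal C}(2j-\delta_\gamma)_+\Big\rceil-j .
\end{align}
\end{subequations}

\begin{theorem}\label{mainthm}
Let $A\in\C^{n\times n}$ and $B\in\C^{m\times m}$ be arbitrary. The equation $X^\top AX=B$ has a complex solution of full column rank if and only if
\begin{itemize}
\item[i)] $0\le\delta_\gamma\le2r$ for every position $\gamma$, and
\item[ii)] for some $k$ with $0\le k\le\min(a,b)$ and $a+b-2k\le r$, there is a list $\kappa$ of length $k$ such that $\kappa\lhd_T\alpha$ and $\kappa\lhd_S\beta$.
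\end{itemize}
The equation has a complex solution, of any rank, if and only if these conditions hold after the zero entries of $\beta$ are deleted and $m$ is decreased by their number.
\end{theorem}

Given $k$ as in ii), we put
\[
p=a-k,\qquad q=b-k,\qquad s=r-p-q\ge0 .
\]
For all but finitely many $\gamma$ we have $\delta_\gamma=\rho(A)-\rho(B)=s+2q=2r-s-2p$. The numbers $T_0,\dots,T_p$ and $S_0,\dots,S_q$ that occur in ii) are therefore finite. Condition i) gives $T_0=S_0=0$.

Both sequences are convex. Indeed, the two values $u\le u'$ of $\delta_\gamma$ on a two-element class have the same parity by~\eqref{par}. The class then contributes $(j-\lfloor u/2\rfloor)_++(j-\lceil u'/2\rceil)_+$ to $S_j$. The singleton class has an even value $u$ and contributes $(j-u/2)_+$. The same argument with $2r-\delta_\gamma$ applies to $T_j$.

\begin{proof}
The last assertion follows from the first by~\eqref{core}.

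\emph{Necessity.} Let $B$ be the restriction of the form $A$ on $V=\C^n$ to a subspace $W$. Condition i) follows from Theorem~\ref{inter}. Let $\K_A$ and $\K_B$ be the kernels of $P_A$ and $P_B$, and write $\K_A\cap\K_B\cong\K(\kappa)$, of rank $k$. This intersection is the kernel of both maps
\begin{align}\label{two}
\K_A\to(V/W)\otimes\OO,\qquad P_A:\K_B\to(V/W)^\vee\otimes\OO(1).
\end{align}
Their images are bundles $\K(e)$ and $\K(f)$, of ranks $p=a-k$ and $q=b-k$. For $u\in\K_A$ and $u'\in\K_B$ we have $u^*P_Au'=0$. So the two images annihilate each other after the substitution $y\mapsto-y$ in the first, and $p+q\le r$. By Lemma~\ref{exact}, it remains to show that $e_1+\dots+e_j\ge T_j$ and $f_1+\dots+f_j\ge S_j$.

Fix $j\le p$. Choose $V'\supset W$ of codimension $j$ in $V$ such that the first $j$ summands of $\K(e)$ map injectively to $(V/V')\otimes\OO$. Let $A'$ be the restriction of $A$ to $V'$, with minimal indices $\alpha'$. Over the field of rational functions $\K_A+V'=V$, so the kernel of $P_{A'}$ is $\K_A\cap V'$. Hence $\rho(A')=\rho(A)$.

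The image of $\K_A$ in $(V/V')\otimes\OO$ has rank $j$ and degree $|\alpha'|-|\alpha|$. By (V2) and~\eqref{sum},
\[
e_1+\dots+e_j\ \ge\ |\alpha|-|\alpha'|=\frac12\sum_\gamma\big(\rho_\gamma(A)-\rho_\gamma(A')\big).
\]
Theorem~\ref{inter}, applied to $B\preceq A'\preceq A$, shows that each summand is at least $(\delta_\gamma-2(r-j))_+$. By~\eqref{par}, the sum over each class is even. The right-hand side is thus at least $T_j$.

Now fix $j\le q$. Choose $W'\supset W$ with $\dim W'/W=j$ such that the first $j$ summands of $\K(f)$ map injectively to $(W'/W)^\vee\otimes\OO(1)$. Let $B'$ be the restriction of $A$ to $W'$, with minimal indices $\beta'$. A null vector $u$ of $P_{B'}$ satisfies $u^*P_A\K_B=0$, so it lies in $W$. Hence the kernel of $P_{B'}$ is the kernel of $\K_B\to(W'/W)^\vee\otimes\OO(1)$, and $\rho(B')=\rho(B)+2j$. As before,
\[
f_1+\dots+f_j\ \ge\ |\beta|-|\beta'|=\frac12\sum_\gamma\big(2j+\rho_\gamma(B)-\rho_\gamma(B')\big)-j\ \ge\ S_j,
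\]
because each summand is at least $(2j-\delta_\gamma)_+$ and each class sum is even.

\emph{Sufficiency.} We proceed in three steps.

\emph{Step 1: reduction to regular matrices.} For $0\le j\le r$, start from the function $\min(\rho_\gamma(B)+2j,\rho_\gamma(A))$. Whenever its sum on a class $\{(\lambda,c),(\lambda,c+1)\}$ with $\lambda=\pm1$ is odd, lower its value at $(\lambda,c+1)$ by one. Call the result $\mu^j$. It is nondecreasing in $c$, is invariant under $\lambda\mapsto1/\lambda$, and has even class sums. By i), $\mu^0_\gamma=\rho_\gamma(B)$ and $\mu^r_\gamma=\rho_\gamma(A)$. We claim that
\begin{align}\label{incr}
0\le\mu^{j+1}_\gamma-\mu^j_\gamma\le2 .
\end{align}
This needs checking only on a class where $\delta$ takes two different odd values, say $u$ at $c$ and $u'$ at $c+1$. There the pair $\mu^j-\mu^0$ equals $(2j,2j)$ for $2j<\min(u,u')$ and $(u,u')$ for $2j>\max(u,u')$. In between, it equals $(u,2j-1)$ if $u<u'$ and $(2j,u'-1)$ if $u'<u$. This proves~\eqref{incr}.

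By construction, for $j\le q$ and $j\le p$ respectively,
\begin{align}\label{tot}
\sum_\gamma\big(\rho_\gamma(B)+2j-\mu^j_\gamma\big)=2(S_j+j),\qquad
\sum_\gamma\big(\rho_\gamma(A)-\mu_\gamma^{r-j}\big)=2T_j .
\end{align}
Lemma~\ref{chain} gives chains $\beta=\beta^0,\dots,\beta^q=\kappa$ and $\alpha=\alpha^0,\dots,\alpha^p=\kappa$. Using Theorem~\ref{cfc}, define matrices by the following invariants:
\begin{align*}
B^{(j)}&:\ \text{minimal indices }\beta^j,\quad w=\rho(B)+2j-\mu^j &&(0\le j\le q),\\
A^{(j)}&:\ \text{minimal indices }\alpha^j,\quad w=\rho(A)-\mu^{r-j} &&(0\le j\le p).
\end{align*}
We modify the last matrix of each chain. Fix a sequence of disjoint pairs $\{\lambda,1/\lambda\}$ that avoid $\pm1$ and the eigenvalues of $A$ and $B$. Add the first $|\beta|-|\kappa|-S_q$ pairs to $B^{(q)}$, and the first $|\alpha|-|\kappa|-T_p$ pairs to $A^{(p)}$, as simple eigenvalues.

By~\eqref{sum} and~\eqref{tot}, $B^{(j)}$ now has normal rank $\rho(B)+2j$ and order $m+j$. Likewise $A^{(j)}$ has normal rank $\rho(A)$ and order $n-j$. Their local ranks are $\mu^j$ and $\mu^{r-j}$, except at the added eigenvalues, where consecutive local ranks differ by one. Thus~\eqref{incr} and Theorem~\ref{step} give
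\[
B\preceq B^{(1)}\preceq\dots\preceq B^{(q)},\qquad A^{(p)}\preceq\dots\preceq A^{(1)}\preceq A .
\]
The matrices $B^{(q)}$ and $A^{(p)}$ have the same minimal indices. If $s=0$, they also have the same order and come from the same function $\mu^q$. They then received the same added pairs and are congruent. \emph{This proves sufficiency whenever $s=0$.}

If $s>0$, let $R$ and $R'$ be their regular summands, and put $w=w(R)$, $w'=w(R')$ and $d=w'-w$. By~\eqref{incr},
\begin{align}\label{mid}
-s\le d_\gamma\le s\ \text{ for all }\gamma,\qquad\sum_\gamma d_\gamma=s .
\end{align}
It remains to prove that~\eqref{mid} implies $R\preceq R'$ for any regular $R$ and $R'$.

\emph{Step 2: $s=2h$ is even.} A chain of regular matrices need not exist, as skew-symmetric matrices show. We therefore pass through a singular matrix.

Start from $\min(w,w')$. Whenever its sum on a class $\{(\lambda,c),(\lambda,c+1)\}$ is odd, lower its value at $(\lambda,c)$ by one. The result $w''$ is admissible. A value is lowered only where $d_\gamma$ is odd, and there $|d_\gamma|<s$. So both $w-w''$ and $w'-w''$ take values in $[0,2h]$. Their class sums are even, because $d_{(1,1)}\equiv s\pmod 2$.

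Let $\varepsilon$ be the list of $h$ integers that differ by at most one and have sum $E=(|w|-|w''|)/2$. Let $M$ have invariants $\varepsilon$ and $w''$. Its order exceeds that of $R$ by $h$.

Both relations $R\preceq M$ and $M\preceq R'$ are instances of the theorem with $k=0$ and $s=0$, and both satisfy i). In the first we have $T_h=E$, and in the second $S_h=E$. A convex integer sequence that starts at $0$ and reaches $E$ in $h$ steps is bounded above by $\varepsilon_1+\dots+\varepsilon_j=F_j(\emptyset,\varepsilon)$. So ii) holds in both instances, and Step 1 gives $R\preceq M\preceq R'$.

\emph{Step 3: $s$ is odd.} The case $s=1$ is Lemma~\ref{glue}, so let $s\ge3$. We construct a finitely supported $z$ with values in $\{-1,0,1\}$ such that
\begin{align}\label{z}
|d_\gamma-z_\gamma|\le s-1,\qquad w+z\text{ and }w'-z\text{ are admissible},\qquad z_{(1,1)}=\pm1 .
\end{align}
For $\lambda\ne\pm1$ take $z_\gamma=\operatorname{sign}d_\gamma$.

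Now fix $\lambda=\pm1$ and write $d_c$ and $z_c$. Call the jump $d_{c+1}-d_c$ \emph{tied} if $c$ and $c+1$ form a class, and \emph{free} otherwise. Tied jumps are even. Admissibility holds provided that each jump of $z$ lies between $0$ and the corresponding jump of $d$, and is even when that jump is tied. Indeed, each jump of $w+z$ or $w'-z$ then lies between the jumps of $w$ and $w'$. The same reason applies for $\lambda\ne\pm1$.

Call $c$ \emph{extreme} if $|d_c|=s$, and set $z_c=\operatorname{sign}d_c$ there. Complete $z$ by the following rules and their mirror images under a change of sign.
\begin{itemize}
\item Keep $z$ constant before the first extreme index, and between consecutive extreme indices of equal sign.
\item Between consecutive extreme values $s$ and $-s$, lower $z$ by two. Use a negative tied jump if there is one, and negative free jumps otherwise.
\item After a last extreme value $s$, the jumps of $d$ add up to the odd number $-s$, so some free jump is nonzero. If a free jump is negative, lower $z$ to $0$ there. Otherwise the first nonzero jump, which is negative, is tied. Lower $z$ to $-1$ there, and raise it to $0$ at a later positive free jump.
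\item If there is no extreme index, take $z=0$ when $\lambda=-1$. When $\lambda=1$, the number $d_1$ is odd, so some free jump is nonzero. Give $z$ a single jump there, of size one and of the same sign, ending at $0$.
\end{itemize}
This proves~\eqref{z}, and $\zeta=\sum_\gamma z_\gamma$ is odd.

If $\zeta\le1$, let $M$ be the regular matrix with invariants $w+z$, together with $(1-\zeta)/2$ new reciprocal pairs of simple eigenvalues. Then $R\preceq M$ by Lemma~\ref{glue}, and $M\preceq R'$ by Step 2. If $\zeta>1$, use $w'-z$ and $(\zeta-1)/2$ new pairs. Then $R\preceq M$ by Step 2, and $M\preceq R'$ by Lemma~\ref{glue}. The proof is complete.
\end{proof}

Note that if $A$ or $B$ is regular, then $k=0$ and no auxiliary list is needed. For regular $B$, condition ii) says that $a\le r$ and $\alpha_1+\dots+\alpha_j\ge T_j$ for all $j\le a$. For regular $A$, it says that $b\le r$ and $\beta_1+\dots+\beta_j\ge S_j$ for all $j\le b$. If both are regular, then~\eqref{main} is solvable exactly when $|w_\gamma(A)-w_\gamma(B)|\le n-m$ for all $\gamma$.

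\section{An efficient solvability test}
\subsection{A greedy algorithm}
Condition ii) appears to require a search over all lists $\kappa$. In fact, for each $k$ there is a least feasible list whenever there is one at all, and it can be found by raising one entry at a time.

\vspace*{0.3cm}
\noindent\textbf{Algorithm 1}
\begin{itemize}
\item[1.] Delete the zero entries of $\beta$ and decrease $m$ accordingly. If i) fails, return ``unsolvable''.
\item[2.] For each $k$ allowed in ii), set $\kappa_i=\max(\alpha_i,\beta_i)$ for $i\le k$, and repeat the following.
\begin{itemize}
\item[(a)] If $\kappa\lhd_T\alpha$ and $\kappa\lhd_S\beta$, return ``solvable''.
\item[(b)] Choose $\varepsilon\in\{\alpha,\beta\}$ and $j$ such that the inequality for $F_j(\kappa,\varepsilon)$ fails. Put $v=v_j(\kappa,\varepsilon)$.
\item[(c)] If $v=0$ or $\varepsilon_{v+j+1}=\infty$, go to the next $k$. Otherwise set $\kappa_v=\varepsilon_{v+j+1}$.
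\end{itemize}
\item[3.] Return ``unsolvable''.
\end{itemize}
\textbf{End of algorithm}

\begin{theorem}
Algorithm 1 decides whether~\eqref{main} has a complex solution, with at most $k(a+b)$ updates for each $k$. For matrices $A$ and $B$ with rational entries, solvability over $\C$ is decidable in deterministic polynomial time.
\end{theorem}
\begin{proof}
Fix $k$. We claim that every list $\tilde\kappa$ satisfying ii) dominates the current $\kappa$ entrywise. This holds at the start.

In (b), domination gives $v_j(\tilde\kappa,\varepsilon)\le v$. Equality would imply $F_j(\tilde\kappa,\varepsilon)\le F_j(\kappa,\varepsilon)$, which is too small. Hence $v\ge1$ and $\tilde\kappa_v\ge\varepsilon_{v+j+1}$. This justifies both branches of (c).

The updated sequence is still a list, because $\kappa_{v+1}\ge\varepsilon_{v+j+2}$ when $v<k$. Each update strictly raises an entry of $\kappa$ to an entry of $\alpha$ or $\beta$, which gives the bound.

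For rational data, the finite eigenvalues of each pencil are roots of a nonzero minor of maximal order. These two polynomials can be factored over $\mathbb Q$ in polynomial time~\cite{LLL}. The local ranks agree at all roots of an irreducible factor. They are obtained, as are the minimal indices and the local ranks at $\infty$, from ranks of block Toeplitz matrices of polynomial size. The ranks are taken over $\mathbb Q$ or over the field generated by one root.
\end{proof}

\subsection{Special cases and examples}
For symmetric and skew-symmetric $B$ the criterion reduces to one inequality, with no canonical block of $A$ excluded.

\begin{corollary}\label{sym}
Let $B^\top=\theta B$ with $\theta=\pm1$, let $A\in\C^{n\times n}$ be arbitrary, and put $n_0=n-\dim(\ker A\cap\ker A^\top)$. Then~\eqref{main} is solvable if and only if
\[
\rank B\le\min\Big\{\,n_0-\tfrac12\rank(A-\theta A^\top),\ \ \rank(A+\theta A^\top),\ \ \rho_{(\theta,2)}(A)\Big\}.
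\]
\end{corollary}
\begin{proof}
Removing zero summands, we may assume that $B$ is nonsingular and $n_0=n$. Then all $\alpha_i\ge1$. We have $\rho_{(\theta,1)}(B)=0$, and $\rho_\gamma(B)=m$ at all other positions. So i) says that $\rho_{(\theta,1)}(A)\le2r$ and that $\rho_\gamma(A)\ge m$ elsewhere. At $\lambda=\pm1$ these conditions are exactly the three stated bounds.

Assume these bounds. For $\lambda\ne\pm1$, equation~\eqref{sum} gives
\[
2r\ge\rho_{(\theta,1)}(A)\ge2a+2w_{(\lambda,1)}(A).
\]
Hence $\rho_{(\lambda,1)}(A)\ge m$ and $a\le r$, so i) holds. For $\gamma\ne(\theta,1)$ we have $\delta_\gamma\le r-a$, so only $(\theta,1)$ contributes to $T_j$ for $j\le a$. Thus $T_j\le j\le\alpha_1+\dots+\alpha_j$, and ii) holds with $k=0$.
\end{proof}

\begin{example}\rm
Let $A=H_4(1)$, the regular matrix of order four whose pencil has two Jordan blocks of size two at $\lambda=1$. For $\theta=1$ the three bounds in Corollary~\ref{sym} are $3$, $4$ and $2$. So $X^\top AX=I_m$ is solvable exactly for $m\le2$. The third bound is what the block excluded in~\cite{BCD2} requires.
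\end{example}

\begin{example}\rm
Let $B$ be the direct sum of four copies of $J_2(0)$, and compare
\[
A_1=J_5(0)\oplus J_5(0),\qquad A_2=J_3(0)\oplus J_7(0).
\]
These two matrices have the same local ranks, and both satisfy i) with $r=2$. In both cases $T_1=2$ and $T_2=4$. The minimal indices are $(2,2)$ and $(1,3)$. Hence $X^\top A_1X=B$ is solvable and $X^\top A_2X=B$ is not. Interlacing alone therefore does not decide solvability.
\end{example}

\begin{example}\rm
Let $A=J_3(0)\oplus J_9(0)$ and $B=J_5(0)\oplus J_5(0)$. Here $\alpha=(1,4)$, $\beta=(2,2)$, $r=2$, $T_1=0$ and $S_1=-1$. For $k=1$, Algorithm 1 starts from $\kappa=(2)$. Since $F_0(\kappa,\alpha)=-1$, it moves to $\kappa=(4)$. Now $F_0=0$ for both lists, $F_1(\kappa,\alpha)=1$ and $F_1(\kappa,\beta)=0$, so the equation is solvable.
\end{example}

\section{Conclusion}
The solvability of $X^\top AX=B$ over $\C$ is determined, for all $A$ and $B$, by interlacing and majorization conditions on two palindromic pencils. For rational data these conditions can be tested in polynomial time. The test uses exact Kronecker invariants, and we make no claim about computing $X$ in floating point arithmetic. We have not treated the real equation or the equation $X^HAX=B$, in which sign characteristics enter the local problem. Equation~\eqref{ric} with $\star=\top$ is covered only when its linear terms can be removed by completing the square.

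\begin{thebibliography}{99}
\bibitem{BZ} I. Baraga\~na, I. Zaballa, Column completion of a pair of matrices, Linear Multilinear Algebra 27 (1990).
\bibitem{BIMP} P. Benner, B. Iannazzo, B. Meini, D. Palitta, Palindromic linearization and numerical solution of nonsymmetric algebraic $T$-Riccati equations, BIT 62 (2022); arXiv:2110.03254.
\bibitem{BCD1} A. Borobia, R. Canogar, F. De Ter\'an, On the consistency of the matrix equation $X^\top AX=B$ when $B$ is symmetric, Mediterr. J. Math. 18 (2021).
\bibitem{BCD2} A. Borobia, R. Canogar, F. De Ter\'an, On the consistency of the matrix equation $X^\top AX=B$ when $B$ is symmetric: the case where CFC($A$) includes skew-symmetric blocks, arXiv:2209.02312.
\bibitem{BCD3} A. Borobia, R. Canogar, F. De Ter\'an, The equation $X^\top AX=B$ with $B$ skew-symmetric: how much of a bilinear form is skew-symmetric?, Linear Multilinear Algebra 71 (2023).
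\bibitem{DT} F. De Ter\'an, Canonical forms for congruence of matrices and $T$-palindromic matrix pencils: a tribute to H. W. Turnbull and A. C. Aitken, SeMA J. 73 (2016).
\bibitem{DS1} M. Dodig, M. Sto\v{s}i\'c, On convexity of polynomial paths and generalized majorizations, Electron. J. Combin. 17 (2010).
\bibitem{DS2} M. Dodig, M. Sto\v{s}i\'c, The general matrix pencil completion problem: a minimal case, SIAM J. Matrix Anal. Appl. 40 (2019).
\bibitem{Gr} A. Grothendieck, Sur la classification des fibr\'es holomorphes sur la sph\`ere de Riemann, Amer. J. Math. 79 (1957).
\bibitem{HS} R. A. Horn, V. V. Sergeichuk, Canonical forms for complex matrix congruence and *congruence, Linear Algebra Appl. 416 (2006); arXiv:0709.2473.
\bibitem{Ja} R. Jacobowitz, Hermitian forms over local fields, Amer. J. Math. 84 (1962).
\bibitem{LLL} A. K. Lenstra, H. W. Lenstra, L. Lov\'asz, Factoring polynomials with rational coefficients, Math. Ann. 261 (1982).
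\bibitem{LC} M. M. Lin, C.-Y. Chiang, A note on Sylvester-type equations, J. Franklin Inst. 352 (2015).
\bibitem{LMZZ} J. J. Loiseau, S. Mondi\'e, I. Zaballa, P. Zagalak, Assigning the Kronecker invariants of a matrix pencil by row or column completions, Linear Algebra Appl. 278 (1998).
\bibitem{Ro} H. H. Rosenbrock, State-Space and Multivariable Theory, Nelson, London, 1970.
\bibitem{Sa} E. Marques de S\'a, Imbedding conditions for $\lambda$-matrices, Linear Algebra Appl. 24 (1979).
\bibitem{Sh} S. S. Shatz, The decomposition and specialization of algebraic families of vector bundles, Compositio Math. 35 (1977).
\bibitem{Th} R. C. Thompson, Interlacing inequalities for invariant factors, Linear Algebra Appl. 24 (1979).
\end{thebibliography}

\end{document}
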